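\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Rate Analysis for\\ Generalized Averaged Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate theorem of Lin and Xu for generalized averaged nonexpansive (GAN) operators, valid for every norm on $\R^n$. One telescoping inequality over a block of iterations yields the convergence of the iterates, the rate for the distance between consecutive iterates, and the polynomial and exponential rates under H\"older regularity. No nonlinear recurrence is solved and no projection is used. The exponential rate for GAN exponents below $1$ reduces to the inequality $q\le q^\gamma$ on $[0,1]$. We need H\"older regularity only at the iterates. If it holds on the whole space, as in the original statement, we show that its exponent is $1$ unless the operator is the identity, so that the convergence is then always exponential.
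\end{abstract}

\section{Introduction}

This paper is concerned with the speed of the fixed-point iteration $x^{k+1}=Tx^k$. Gradient descent, the proximal point method and many splitting methods have this form, with $T$ averaged nonexpansive \cite{BC}. Their speed is measured by the step length $\|x^{k+1}-x^k\|$ (the \emph{local} rate) or by the distance to the limit (the \emph{global} rate).

For averaged nonexpansive operators on a Hilbert space, Davis and Yin \cite{DY} derived the local rate $o(k^{-1/2})$ from a lemma on monotone summable sequences. Borwein, Li and Tam \cite{BLT} obtained global rates under H\"older regularity. They project onto the fixed-point set, derive a nonlinear recurrence for the distance to that set, and solve it by a lemma from \cite{BLY}. Lin and Xu \cite{LX} replaced the squares in the inequality that characterizes averaged operators by an arbitrary power $\gamma>0$, and called the resulting operators generalized averaged nonexpansive (GAN). For $\gamma\ge2$ the same inequality appears in \cite{BS}. Lin and Xu extended both rate results to GAN operators by the methods just described, and proved by a separate argument that the convergence is exponential when $\gamma<1$. Two questions arise. Can the local and global rates be read off from the same estimate? Is the nonlinear recurrence needed at all?

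We show that one estimate suffices and that the recurrence can be dropped. The estimate bounds the last step in a block of iterations by the progress made over that block. Applied to the second half of the first $k$ iterations, it gives the local rate. Combined with H\"older regularity on the same block, it gives $M\le CM^\theta$, where $M$ is a weighted maximum of the errors and $\theta<1$ is the H\"older exponent. This bounds $M$ and proves the polynomial rate. Blocks of fixed length give the exponential rate. We also show that H\"older regularity on all of $\R^n$ forces $\theta=1$ unless $T$ is the identity. This gives a second short proof of the global theorem of \cite{LX}, with a stronger conclusion.

Several ingredients are known. Summing over the second half of the indices is a classical device for monotone series and underlies \cite[Lemma~3]{DY}. Our proof of the local rate is a condensed form of that argument, and the substantial simplifications concern the global rates. Kohlenbach, L\'opez-Acedo and Nicolae \cite[Theorem~4.1]{KLN} combine a residual bound with a regularity condition in metric spaces. Applying such a combination repeatedly is the principle of restart methods \cite{RA}, and blocks of fixed length are used to prove linear convergence without restarts in \cite{LY} and \cite[Proposition~B.1]{DILY}. Absorbing a weighted maximum is a standard bootstrap in analysis. None of these works is needed to follow the proofs.

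The paper has six sections. Section~2 contains the definitions and the theorem of Lin and Xu. Its local part is proved in Section~3 and its global parts in Section~4. Section~5 treats an example from optimization, and Section~6 concludes.

\section{Generalized averaged nonexpansive operators}

This section fixes the notation and states the result to be proved. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^n$, $\I$ is the identity, and $T:\R^n\to\R^n$ has a nonempty set $\Fix(T)$ of fixed points. We write
\[
d(x):=\inf\{\|x-z\|: z\in\Fix(T)\}.
\]

\begin{definition}[\cite{LX}]
Let $\gamma,\theta>0$. The operator $T$ is GAN with exponent $\gamma$ if, for some $\mu>0$,
\begin{equation}\label{gan}
\|Tx-Ty\|^\gamma+\mu\|(\I-T)x-(\I-T)y\|^\gamma\le\|x-y\|^\gamma
\quad\text{for all }x,y\in\R^n.
\end{equation}
It is H\"older regular (HR) with exponent $\theta$ if, for some $c>0$,
\begin{equation}\label{hr}
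d(x)\le c\|x-Tx\|^\theta\quad\text{for all }x\in\R^n.
\end{equation}
\end{definition}

We use two immediate consequences of \eqref{gan}. The operator $T$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$, and
\begin{equation}\label{descent}
\|Tx-z\|^\gamma+\mu\|x-Tx\|^\gamma\le\|x-z\|^\gamma
\quad\text{for all }x\in\R^n,\ z\in\Fix(T).
\end{equation}
The \emph{Picard sequence} starting at $x^0$ is defined by $x^{k+1}:=Tx^k$. We put $r_k:=\|x^{k+1}-x^k\|$ and, once the limit $x^*$ is known to exist, $e_k:=\|x^k-x^*\|$.

The three parts of the following statement are Theorem~4.1, Theorem~5.7 and Corollary~5.5 of \cite{LX}.

\begin{theorem}[Lin and Xu]\label{main}
Let $T$ be GAN with exponent $\gamma>0$, and let $x^0\in\R^n$.
\begin{itemize}
\item[(i)] The Picard sequence converges to some $x^*\in\Fix(T)$, and $r_k=o(k^{-1/\gamma})$.
\item[(ii)] If $T$ is also HR with exponent $\theta>0$, then for some $\rho\in(0,1)$,
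\begin{equation}\label{rates}
e_k=\begin{cases}
O\bigl(k^{-\frac{\theta}{\gamma(1-\theta)}}\bigr),&0<\theta<1,\\
O(\rho^k),&\theta\ge1.
\end{cases}
\end{equation}
\item[(iii)] If $\gamma<1$, then there is $\rho\in(0,1)$ such that $e_k\le\rho^ke_0$ for all $k\ge0$.
\end{itemize}
\end{theorem}

\section{Local convergence rate}

In this section we prove Theorem~\ref{main}\,(i). We start with the block estimate, which will also give part (ii).

\begin{lemma}\label{blocklemma}
Let $T$ satisfy \eqref{gan} and let $z\in\Fix(T)$. Then $\|x^k-z\|$ is nonincreasing in $k$, and
\begin{equation}\label{block}
\mu\,(k-j+1)\,r_k^\gamma\le\|x^j-z\|^\gamma-\|x^{k+1}-z\|^\gamma
\quad\text{for }0\le j\le k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{descent}, $0\le\mu r_i^\gamma\le\|x^i-z\|^\gamma-\|x^{i+1}-z\|^\gamma$. Sum over $i=j,\dots,k$, and note that $r_i\ge r_k$ for $i\le k$ because $T$ is nonexpansive.
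\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\,(i)]
Fix $z\in\Fix(T)$ and take $j=\lceil k/2\rceil$ in \eqref{block}. The left side is at least $\mu kr_k^\gamma/2$. The right side tends to $0$, since the monotone sequence $\|x^k-z\|^\gamma$ converges. Hence $r_k=o(k^{-1/\gamma})$.

The sequence $\{x^k\}$ is bounded, so it has a cluster point $x^*$. Since $T$ is continuous and $\|x^k-Tx^k\|=r_k\to0$, we have $Tx^*=x^*$. Thus $\|x^k-x^*\|$ is nonincreasing and has a subsequence tending to $0$, so it tends to $0$.
\end{proof}

\section{Global convergence rates}

We turn to parts (ii) and (iii) of Theorem~\ref{main}. Part (ii) is contained in the next theorem, which assumes the inequality in \eqref{hr} only at the iterates.

\begin{theorem}\label{orbit}
Let $T$ be GAN with exponent $\gamma>0$. If a Picard sequence of $T$ satisfies $d(x^k)\le c\,r_k^\theta$ for some $c,\theta>0$ and all $k\ge0$, then \eqref{rates} holds for some $\rho\in(0,1)$.
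\end{theorem}

\begin{proof}
For $z\in\Fix(T)$, monotonicity gives $\|x^*-z\|\le\|x^k-z\|$, so $e_k\le2\|x^k-z\|$. Taking the infimum over $z$ gives the familiar bound (cf.\ \cite[Fact~2.3]{BLT})
\begin{equation}\label{two}
e_k\le2d(x^k).
\end{equation}
Hence $e_k\le2c\,r_k^\theta$. Estimating $r_k$ by \eqref{block} with $z=x^*$, and writing $A:=2c\mu^{-\theta/\gamma}$, we get
\begin{equation}\label{key}
e_k\le A\,(k-j+1)^{-\theta/\gamma}\,e_j^\theta\quad\text{for }0\le j\le k.
\end{equation}

\emph{Case 1: $\theta<1$.} Let $a:=\frac{\theta}{\gamma(1-\theta)}$, so that $a-\theta/\gamma=a\theta$. Fix $N\ge1$ and put $M:=\max_{1\le k\le N}k^ae_k$. For $1\le k\le N$, take $j=\lceil k/2\rceil$. Then $k\le2j$ and $k-j+1\ge j$, so \eqref{key} gives
\[
k^ae_k\le(2j)^aA\,j^{-\theta/\gamma}e_j^\theta=2^aA\,(j^ae_j)^\theta\le2^aA\,M^\theta.
\]
Thus $M\le2^aAM^\theta$, and therefore $N^ae_N\le M\le(2^aA)^{1/(1-\theta)}$ for every $N$.

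\emph{Case 2: $\theta\ge1$.} Choose positive integers $m$ and $K$ with $Am^{-\theta/\gamma}\le\frac12$ and $e_K\le1$. By \eqref{key}, $e_{j+m}\le\frac12e_j^\theta\le\frac12e_j$ for all $j\ge K$. Hence $e_k=O(\rho^k)$ with $\rho:=2^{-1/m}$.
\end{proof}

Picard sequences of $T$ are bounded, so Theorem~\ref{orbit} also covers operators that are H\"older regular only on bounded sets, as in \cite{BLT}. The constants have not been optimized, and solving the recurrence can give smaller ones.

Part (iii) needs only one step of the iteration.

\begin{proof}[Proof of Theorem~\ref{main}\,(iii)]
Decreasing $\mu$ if necessary, assume $\mu<1$, and put $\rho:=1-\mu^{1/(1-\gamma)}\in(0,1)$. We show that $e_{k+1}\le\rho e_k$. If $r_k=0$, the sequence is constant from index $k$ on and both sides vanish. Otherwise \eqref{descent} with $z=x^*$ shows that $e_k>0$ and $q:=e_{k+1}/e_k<1$. The triangle inequality gives $r_k\ge(1-q)e_k$. Dividing \eqref{descent} by $e_k^\gamma$, we obtain
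\[
\mu(1-q)^\gamma\le1-q^\gamma\le1-q.
\]
Hence $\mu\le(1-q)^{1-\gamma}$, that is, $q\le\rho$.
\end{proof}

This completes the proof of Theorem~\ref{main}. We next show that \eqref{hr}, when imposed on the whole space, leaves no room for a polynomial regime. The argument is a second proof of part (ii) that does not use \eqref{key}.

\begin{theorem}\label{rigid}
Let $T$ be GAN with exponent $\gamma>0$ and HR with exponent $\theta>0$. Then $T=\I$ or $\theta=1$. In either case there is $\rho\in(0,1)$ such that $e_k\le2\rho^kd(x^0)$ for all $x^0\in\R^n$ and $k\ge0$.
\end{theorem}

\begin{proof}
The case $T=\I$ is trivial, so choose $x$ with $Tx\ne x$. For $t>0$, let $y_t:=x+t(x-Tx)$. For every $z\in\Fix(T)$,
\[
\|y_t-z\|\ge(1+t)\|x-z\|-t\|Tx-z\|\ge\|x-z\|,
\]
and hence $t\|x-Tx\|=\|y_t-x\|\le2\|y_t-z\|$. Thus $d$ is unbounded. Since $d$ is continuous and has a zero, it takes every value $s>0$. Nonexpansiveness gives $\|y-Ty\|\le2d(y)$ for all $y$, so \eqref{hr} implies $s\le c(2s)^\theta$ for all $s>0$. Letting $s\to0$ and $s\to\infty$ shows that $\theta=1$.

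Enlarge $c$ so that $c^\gamma>\mu$. Taking the infimum over $z$ in \eqref{descent} and using \eqref{hr}, we get
\[
d(Ty)^\gamma\le d(y)^\gamma-\mu\|y-Ty\|^\gamma\le(1-\mu c^{-\gamma})\,d(y)^\gamma
\quad\text{for all }y\in\R^n.
\]
By \eqref{two}, the claim holds with $\rho:=(1-\mu c^{-\gamma})^{1/\gamma}$.
\end{proof}

Table~\ref{tab} ends this section with a comparison of the tools used for Theorem~\ref{main}.

\begin{table}[ht]
\centering
\caption{Ingredients of the proofs of Theorem~\ref{main}}\label{tab}
\smallskip
\small
\begin{tabular}{c p{0.53\textwidth} p{0.28\textwidth}}
\toprule
Part & In \cite{LX} & Here\\
\midrule
(i) & Telescoping, a Hilbert space convergence theorem from \cite{BC} (Lemma~4.2), and a sequence lemma from \cite{DY} (Lemma~4.3) & \eqref{block} and a cluster point\\[3pt]
(ii) & Projection onto $\Fix(T)$, a recurrence lemma from \cite{BLY} (Lemma~5.8), and an extension of a result of \cite{BLT} (Proposition~5.9) & \eqref{block}, the triangle inequality and a choice of block\\[3pt]
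(iii) & Differentiation and L'Hospital's rule (Lemma~3.6), a proof by contradiction (Proposition~3.7), and Theorem~5.4 & The triangle inequality and $q\le q^\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence rate for an optimization example}

In view of Theorem~\ref{rigid}, one may ask whether the polynomial rate ever occurs under the weaker hypothesis of Theorem~\ref{orbit}. Gradient descent near a flat minimum shows that it does.

\begin{example}
Let $p>2$ and $\beta:=1/(p-1)$. Let $f:\R\to\R$ be a convex function with $f'(x)=\sgn(x)\min\{|x|,1\}^{p-1}$, and put $T:=\I-\beta f'$. For $x^0\in(0,1]$, Theorem~\ref{orbit} applies with $\gamma=1$ and $\theta=1/(p-1)$. The resulting bound $e_k=O(k^{-1/(p-2)})$ has the exact order.
\end{example}

\begin{proof}
Both $T$ and $\I-T$ are nondecreasing, so \eqref{gan} holds with equality for $\gamma=\mu=1$, as in \cite[Lemma~3.8]{LX}. We have $\Fix(T)=\{0\}$, the iterates stay in $(0,1]$, and $d(x^k)=x^k=(r_k/\beta)^{1/(p-1)}$. Hence Theorem~\ref{orbit} applies. Since $u_k:=(x^k)^{p-2}$ tends to $0$,
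\[
\frac1{u_{k+1}}-\frac1{u_k}=\frac{(1-\beta u_k)^{2-p}-1}{u_k}\longrightarrow(p-2)\beta.
\]
Summing shows that $ku_k\to1/((p-2)\beta)$, so $k^{1/(p-2)}e_k$ has a positive limit.
\end{proof}

Thus for $\gamma=1$ and every $\theta\in(0,1)$, the exponent in Theorem~\ref{orbit} cannot be improved.

\section{Conclusions}

The local rate of a GAN operator and its global rates under H\"older regularity all follow from the block estimate \eqref{block}. The exponential rate for $\gamma<1$ follows from a single step of the iteration. The proofs hold for any norm and use no result from fixed-point theory. H\"older regularity with an exponent other than $1$ is best assumed along the iterates or on bounded sets, since on the whole space it excludes every GAN operator except the identity.

\end{document}
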